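# On Ensembling vs Merging: Elementary Proofs for Least Squares and Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

When training covariates form clusters, one can fit a single model to all the data or combine models fitted to the separate clusters. Ramchandran and Mukherjee (2021) showed that, for least squares on two Gaussian clusters with $p/n\to\gamma$, the prediction variance of the merged fit is asymptotically $(1-2\gamma)/(1-\gamma)$ times that of the best weighted ensemble. We prove this theorem using one orthogonal projection, the triangle inequality, and the mean and variance of a chi-square variable. No eigenvalues appear. The proof covers any fixed number of clusters, and one further paragraph removes all conditions on the cluster means. We also obtain their bounds on the leading bias term of centered random forests, with smaller constants, from the variance of a uniform variable.

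## 1 Introduction

Data collected from several sources often share a regression function but differ in the distribution of their covariates. Whether a prediction method should use this grouping depends on the learner. Ramchandran and Mukherjee [9] studied the question under a linear model. Their main result for least squares (their Theorem 1) gives the exact asymptotic cost of fitting the clusters separately in high dimensions. Their main result for random forests (their Theorem 3) bounds the leading bias term of each strategy.

The proofs of the least squares theorem that we know use random matrix theory. The argument in [9] combines concentration of quadratic forms, the Bai–Yin theorem, the Marchenko–Pastur law and Woodbury expansions for the cluster means. For the merged design it is written out when $\gamma$ and the means are small, and the general case is referred to [2]. Earlier, Dobriban and Sheng [4] had obtained the ratio $(1-K\gamma)/(1-\gamma)$ for $K$ groups of centered covariates by deterministic equivalents. More recently, Ramchandran and Mukherjee [10, Corollary 2.6] recovered the two-cluster ratio for equal cluster sizes, with the risk averaged over the test point, from a resolvent analysis of ridge regression. Both [4] and [10] also treat non-Gaussian designs, which we do not.

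In this paper we read the reciprocal of a prediction variance as a squared distance from a vector to a subspace. For a centered Gaussian design, that squared distance is classically chi-square [7, Theorem 3.2.12]. With nonzero means it is a mixture of noncentral chi-squares, as explained by Siriteanu, Kuriki, Richards and Takemura [8], who compute the mixing law when the mean matrix has rank one. We use the same classical projection. Our observation is that the mixing law is not needed: the means shift the vector only through their components along the test point, and these are negligible because the test point has a random direction. One estimate then handles each cluster and the merged data alike.

For forests, we use the reduction to a single tree and the count of splits from Biau [3]. We separate out empty leaves as in [3] and Klusowski [6], and view the bias of a tree as a variance within its leaves, as in [1, 5]. This replaces the calculation in [9] over pairs of trees and pairs of observations.

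As in [9], *Merged* means the learner trained on all the data, and *Ensemble* means a weighted combination of learners trained on single clusters. Section 2 states the results, with Theorems 1 and 3 numbered to match [9]. The Appendix contains complete proofs, which use no result from [9].

## 2 Main results

Section 2.1 fixes the model. Sections 2.2 and 2.3 treat the two learners.

### 2.1 Mathematical Formalization

We observe independent pairs $(Y_i,x_i)\in\mathbb R\times\mathbb R^p$ with

$$Y_i=x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n.$$

The errors are i.i.d., independent of the covariates, and have mean $0$ and variance $\sigma^2>0$. The observations are divided into a fixed number $K\ge2$ of clusters, of sizes $n_1,\dots,n_K$. We write $\mathbb X_t$ for the design matrix of cluster $t$ and $\mathbb X$ for the full design. The test point $x_\star$ is independent of the training data.

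If $\hat Y_t$ is the prediction at $x_\star$ from cluster $t$, the *Ensemble* predicts $\sum_t w_t\hat Y_t$, where $\sum_t w_t=1$.

### 2.2 Linear Least Squares Regression

Given the covariates and $x_\star$, the least squares prediction from a design $X$ of full column rank is unbiased and has variance $\sigma^2v(X)$, where

$$v(X)=x_\star^T(X^TX)^{-1}x_\star .$$

The *Merged* therefore has variance $V_M=\sigma^2v(\mathbb X)$, and the *Ensemble* has variance $\sigma^2\sum_t w_t^2v(\mathbb X_t)$. By Cauchy–Schwarz, the latter is smallest for $w_t\propto 1/v(\mathbb X_t)$, and its minimum is $V_E=\sigma^2/\sum_t v(\mathbb X_t)^{-1}$. These are the two variances compared in [9, displays (1)–(2)]. With $D(X)=\|x_\star\|/\sqrt{v(X)}$, we have

$$\frac{V_M}{V_E}=\frac{\sum_{t=1}^K D(\mathbb X_t)^2}{D(\mathbb X)^2}.\tag{1}$$

The following lemma shows that $D(X)^2$ essentially counts degrees of freedom.

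**Lemma 1.** *Let $X=M+Z$ be an $m\times p$ matrix with $m\ge p$, where $M$ is deterministic with rows of norm at most $b$, and $Z$ has i.i.d. $N(0,1)$ entries. Let $x_\star\sim N(0,I)$ be independent of $Z$. Then*

$$\big\|D(X)-\sqrt{m-p+1}\,\big\|_{L^2}\le\sqrt2+b\sqrt{m/p}.$$

Applying it to each term of (1) gives the main theorem.

**Theorem 1.** *Let $x_i\sim N(\mu_t,I)$ in cluster $t$, and let $x_\star\sim N(0,I)$. Suppose that $p,n\to\infty$ with $p/n\to\gamma$, and that $\limsup p/n_t<1$ and $\|\mu_t\|=o(\sqrt p)$ for every $t$. Then*

$$\frac{V_M}{V_E}\longrightarrow\frac{1-K\gamma}{1-\gamma}\qquad\text{in probability.}$$

Theorem 1 of [9] is the case of $K=2$, bounded means and convergent ratios $p/n_t$. The value $\gamma=0$ and unequal cluster sizes are included. The proof also explains the formula. Each least squares fit uses up about $p$ observations, and the *Merged* pays this cost once while the *Ensemble* pays it $K$ times.

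A small change in the proof dispenses with the condition on the means.

**Proposition 2.** *Theorem 1 holds for arbitrary deterministic means $\mu_1,\dots,\mu_K$, which may depend on $n$ and $p$.*

For fixed $p$, Theorem 2 of [9] asserts a limit strictly below $1$ whenever $\|\mu_1\|=\|\mu_2\|=1$. We do not reprove that statement, because it needs further hypotheses. If $\mu_2=-\mu_1$ and $n_1=n_2$, all three normalized Gram matrices converge to $I+\mu_1\mu_1^T$, so the ratio (1) tends to $1$.

### 2.3 Random Forest Regression

We use the model of [9, Theorem 3]. There are two clusters of size $n/2$, uniform on the cubes $[0,\frac12]^p$ and $[1,\frac32]^p$, and $x_\star$ is uniform on the union of the cubes. The vector $\beta$ vanishes outside a set $\mathbf S$ of $S$ coordinates, and $\beta_{\mathbf S}\sim N(0,I)$ independently of everything else.

A centered tree bisects a root box recursively to depth $L=\lceil\log_2k_n\rceil$, where $k_n>2$. Each node is cut along coordinate $j$ with probability $p_{nj}$, independently of the other nodes and of the data. We write $\theta$ for these choices. If the leaf of $x_\star$ contains $N$ training points, the tree gives each of them weight $W_i=1/N$, gives all other points weight $0$, and predicts $\sum_iW_iY_i$. The forest prediction $\hat Y$ is the average of this over $\theta$.

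Let $p_n$ satisfy $0\le p_n\le\min_{j\in\mathbf S}p_{nj}$, as the choice in [9] does, and put

$$\rho_n=k_n^{\log_2(1-3p_n/4)}.$$

The *Ensemble* uses the forest rooted at the cube containing $x_\star$. The calculation in [9, Remark 4] gives the *Merged* the same leaves, namely dyadic sub-boxes of that cube. It is also natural to root the *Merged* at the bounding box $[0,\frac32]^p$, and we cover both conventions. Set $h=1$ for a forest rooted at the cube of $x_\star$, and $h=3$ for one rooted at the bounding box.

The squared bias and its leading term are

$$B=\mathbb E\big(\mathbb E[\hat Y\mid x_\star,\beta]-\beta^Tx_\star\big)^2,\qquad T=\sum_{i\ne i'}\mathbb E[a_ia_{i'}],$$

where $a_i=\mathbb E_\theta[W_i]\,\beta^T(x_i-x_\star)$. The quantity bounded in the proof of [9, Theorem 3] is $T$, written there as $n(n-1)\mathbb E[a_1a_2]$ with the observations treated as exchangeable.

**Theorem 3.** *Let $\Delta_n=\frac{h^2}{48}S\rho_n(1+8k_n/n)$. Then*

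$$T\le\Delta_n\qquad\text{and}\qquad\sqrt B\le\sqrt{\Delta_n}+\tfrac32\sqrt S\,e^{-n/(8k_n)}.$$

*In particular, if $k_n/n\to0$, then for all large $n$:*

*(i) the Ensemble satisfies $T\le\frac S8\rho_n$;*

*(ii) the Merged, under either convention, satisfies $T\le\frac S4\rho_n$.*

*If $k_n\log k_n/n\to0$, then (i) and (ii) also hold with $B$ in place of $T$.*

Parts (i) and (ii) are the bounds of [9]. The exponential term comes from empty leaves. Appendix A.5 shows that $k_n/n\to0$ alone does not make their contribution negligible, so under that hypothesis the theorem in [9] must be read as a statement about the leading term.

These upper bounds do not show that one strategy beats the other. Indeed, when both forests have the same leaves they make the same prediction. For a better exponent than that of $\rho_n$ when $S\ge2$, see [6].

## 3 Discussion

Each comparison reduces to a short second-moment calculation. For least squares, the loss from ensembling is a count of degrees of freedom, whatever the cluster means. For centered forests, the bias is controlled by the variance of a uniform point in a leaf.

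Our least squares argument relies on the rotation invariance of the Gaussian law and on the absence of a penalty. It would be interesting to find similarly short arguments for the non-Gaussian and ridge results of [4, 10].

## A Appendix

### A.1 Proof of Lemma 1

Condition on $x_\star$, and complete $u=x_\star/\|x_\star\|$ to an orthogonal matrix $O=[u\;\,U]$. Let $P$ be the orthogonal projection onto the orthogonal complement of the column space of $XU$. Since $X$ has a density, it has full column rank almost surely, and so $P$ has rank $d=m-p+1$.

The number $D(X)^{-2}=u^T(X^TX)^{-1}u$ is the top left entry of the inverse Gram matrix of $XO=[Xu\;\,XU]$. By block inversion, this entry is $1/\|PXu\|^2$. Thus

$$D(X)=\|PXu\|=\|PZu+PMu\|.\tag{2}$$

The matrix $ZO$ has i.i.d. $N(0,1)$ entries, so $Zu$ is independent of $ZU$ and hence of $P$. Therefore $R=\|PZu\|$ satisfies $R^2\sim\chi^2_d$, and

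$$\mathbb E\big(R-\sqrt d\big)^2\le\frac{\mathbb E(R^2-d)^2}{d}=2.$$

By (2) and the triangle inequality, $|D(X)-R|\le\|Mu\|$. Averaging over $x_\star$ and using $\mathbb E[uu^T]=I/p$ gives

$$\mathbb E\big(D(X)-R\big)^2\le\frac{\operatorname{Trace}(M^TM)}{p}\le\frac{b^2m}{p}.$$

Adding the two $L^2$ bounds proves the lemma. ∎

### A.2 Proof of Theorem 1

Lemma 1 applies to each of $\mathbb X_1,\dots,\mathbb X_K,\mathbb X$, with $b=\max_t\|\mu_t\|=o(\sqrt p)$. In each case $\limsup p/m<1$, so $d=m-p+1\to\infty$ and $m/d$ is bounded. Dividing the bound of the lemma by $\sqrt d$ shows that $D(X)/\sqrt d\to1$ in $L^2$, and hence in probability. By (1),

$$\frac{V_M}{V_E}=(1+o_{\mathbb P}(1))\,\frac{\sum_t(n_t-p+1)}{n-p+1}=(1+o_{\mathbb P}(1))\,\frac{n-Kp+K}{n-p+1}\xrightarrow{\ \mathbb P\ }\frac{1-K\gamma}{1-\gamma}.\qquad∎$$

### A.3 Proof of Proposition 2

Keep the notation of A.1. The size of the means was used only to obtain $|D(X)-R|=o_{\mathbb P}(\sqrt m)$, so it suffices to prove this from $\operatorname{rank}M\le K$.

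Let $Q$ be the orthogonal projection onto $\ker M$. For $p>K$, the vector $z=Qu/\|Qu\|^2$ is defined almost surely, and it satisfies $Mz=0$ and $z-u\perp u$. Since $PX$ vanishes on $u^\perp$, we have $PXu=PXz=PZz$. Hence, by (2),

$$|D(X)-R|\le\|Z(z-u)\|.$$

Given $x_\star$, the square of the right side has mean $m\|z-u\|^2=m(\|Qu\|^{-2}-1)$. Moreover, $\|Qu\|\to1$ in probability, because $1-\|Qu\|^2$ is nonnegative with mean at most $K/p$. The conditional Markov inequality gives the claim. ∎

### A.4 Proof of Theorem 3

Let $C$ be the intersection of the leaf of $x_\star$ with the cube containing $x_\star$, and let $\ell_1,\dots,\ell_p$ be its side lengths. Let $J_j\sim\mathrm{Bin}(L,p_{nj})$ count the cuts along coordinate $j$ on the path to that leaf, so that $\sum_jJ_j=L$. Almost surely,

$$2^{-J_j-1}\le\ell_j\le h\,2^{-J_j-1}.\tag{3}$$

Indeed, the upper bound is the side length of the leaf. The lower bound holds because $\ell_j>0$ and, in coordinate $j$, the endpoints of both the leaf and the cube are multiples of $2^{-J_j-1}$.

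The leaf misses the other cube. This is immediate for $h=1$, and for $h=3$ the first cut, at $3/4$, separates the cubes. Given $(\theta,C)$, we therefore have $N\sim\mathrm{Bin}(n/2,q)$ with $q=\prod_j(2\ell_j)\ge2^{-L}\ge1/(2k_n)$. Consequently

$$\mathbb E\Big[\frac1{N+1}\,\Big|\,\theta,C\Big]=\int_0^1(1-q+qs)^{n/2}\,ds\le\frac{4k_n}{n},\qquad\mathbb P(N=0)\le e^{-n/(4k_n)}.\tag{4}$$

Put $\eta=\sum_iW_i\,\beta^T(x_i-x_\star)$, which is $0$ when $N=0$. Given $(\theta,C,N)$, the test point and the $N$ training points in $C$ are independent and uniform on $C$. Their $j$th coordinates have variance $\ell_j^2/12$. Averaging over these points and over $\beta$ gives, for $N\ge1$,

$$\mathbb E[\eta^2\mid\theta,C,N]=\Big(1+\frac1N\Big)\sum_{j\in\mathbf S}\frac{\ell_j^2}{12}.$$

Now use $1/N\le2/(N+1)$, the bounds (3) and (4), and the fact that $\mathbb E\,4^{-J_j}=(1-3p_{nj}/4)^L\le\rho_n$ for $j\in\mathbf S$. This yields $\mathbb E\eta^2\le\Delta_n$.

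Since $\sum_ia_i=\mathbb E_\theta\eta$, Jensen's inequality gives

$$T\le\mathbb E\Big(\sum_ia_i\Big)^2\le\mathbb E\eta^2\le\Delta_n.$$

The error of one tree on noiseless outcomes is $\eta-\mathbf 1_{\{N=0\}}\beta^Tx_\star$, and the bias of the forest is the conditional expectation of this error given $(x_\star,\beta)$. The average of $(\beta^Tx_\star)^2$ over $\beta$ is at most $9S/4$. By Jensen's inequality, the triangle inequality and (4),

$$\sqrt B\le\|\eta\|_{L^2}+\big\|\mathbf 1_{\{N=0\}}\beta^Tx_\star\big\|_{L^2}\le\sqrt{\Delta_n}+\tfrac32\sqrt S\,e^{-n/(8k_n)}.$$

Parts (i) and (ii) follow from $1/48<1/8$ and $9/48<1/4$. Finally, $\rho_n\ge k_n^{-2}$, so the exponential term is $o(\sqrt{\Delta_n})$ when $k_n\log k_n/n\to0$. ∎

### A.5 The contribution of empty leaves

Take $p=S=p_n=h=1$, and let $k_n$ be a power of two with $n/k_n\asymp\sqrt{\log n}$. The hypotheses of [9, Theorem 3] hold, and each leaf is empty with probability $\delta=(1-1/k_n)^{n/2}=n^{-o(1)}$.

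If $c$ is the midpoint of the leaf of $x_\star$, the bias is $\beta\,[(1-\delta)c-x_\star]$. Both $c$ and $x_\star$ have mean $3/4$, so Jensen's inequality gives

$$B\ge(3\delta/4)^2=n^{-o(1)},\qquad\text{whereas}\qquad\rho_n=k_n^{-2}=n^{-2+o(1)}.$$

Thus $B=O(\rho_n)$ can fail when only $k_n/n\to0$ is assumed.
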